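\documentclass[10pt,twoside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{cite}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{teo}{\sc Theorem}[section]
\newtheorem{lem}[teo]{\sc Lemma}
\newtheorem{prop}[teo]{\sc Proposition}
\theoremstyle{definition}
\newtheorem{defi}[teo]{\sc Definition}
\newtheorem{obs}[teo]{\sc Remark}

\newcommand{\Ra}{\mathbb{R}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\boldsymbol{\zeta}}
\newcommand{\Du}{\mathcal{D}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dn}[1]{\|#1\|_{\mathcal{D}}}
\newcommand{\jb}{\langle\beta\rangle}

\begin{document}

\begin{center}
{\large\bf Approximate controllability of the underdamped Lazer--McKenna suspension bridge by one point force placed anywhere but at midspan}
\end{center}
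\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\footnotesize
\noindent
{\bf Abstract.} A hinged linear beam is approximately controllable by a force at a point $\xi\in(0,1)$ only if $\xi$ is irrational. We prove that the slackening cables of the Lazer--McKenna model remove this condition. If the damping is below the critical value of the first mode, then one scalar force at any point $\xi\neq1/2$ gives global approximate controllability in the energy space. The time needed is at most an absolute constant times the period of the first mode, whatever the position of the actuator and the stiffness of the cables. The result allows a bounded Lipschitz delay term. It also allows impulses and non-local conditions, provided that they precede the control interval and that the uncontrolled problem is solvable. For the unperturbed model we prove that controllability fails at midspan, that it fails in small time at every point, and that it is never exact with $L^2$ controls.\\[3pt]
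{\bf Keywords.} Lazer--McKenna model, suspension bridges, pointwise control, approximate controllability, minimal time, return method, impulses, delays, non-local conditions.\\[3pt]
{\bf AMS (MOS) subject classification:} Primary 93B05; Secondary 93C20, 74K10, 34K35.}

\section{Introduction}

A flexible structure has infinitely many modes of vibration, but in practice it is controlled by a few devices attached at fixed places. For linear models the consequences are well understood. A force at the point $\xi$ of a hinged beam of length one acts on the $n$th mode through the factor $\sin n\pi\xi$. If $\xi$ is rational, infinitely many modes are out of reach. If $\xi$ is irrational, the beam is approximately controllable in any positive time \cite{HJ,KL}. Arithmetic conditions of this kind run through the theory of pointwise control and stabilization, see \cite{AT,AS}.

A suspension bridge is not linear, because its cables pull when stretched and go slack when compressed. Lazer and McKenna \cite{LM} (see also \cite{MW}) described the downward deflection $w$ of the deck by
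\begin{equation}\label{LM}
\left\{\begin{array}{l}
w''+cw'+dw_{xxxx}+kw^+=p(t,x),\qquad 0<x<1,\\
w(t,0)=w(t,1)=w_{xx}(t,0)=w_{xx}(t,1)=0,
\end{array}\right.
\end{equation}
where $d,k>0$, $c\ge0$, $w^+=\max(w,0)$, and primes denote time derivatives.

Leiva \cite{L05} gave conditions for the exact controllability of \eqref{LM} by a force $u(t,x)$ that is chosen freely on the whole deck. Zouhair and Leiva \cite{ZL} added impulses, delays and non-local conditions, with the same kind of control; see also \cite{CGL}. Yu \cite{Yu} studied exact controllability with a locally distributed control and with a suitably placed piezoelectric actuator, and Zhang \cite{Zh} treated semilinear plates by Carleman estimates. Recently Komornik and Mu\~noz Rivera \cite{KM} studied the stabilization of a cable--deck version of the model by pointwise dampers, under an arithmetic condition on their position. In all these works the linear system is already controllable or stable, and the nonlinearity is a perturbation of it.

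In this paper the control is one scalar function acting at one fixed point, and the cables are what makes the system controllable. With $\bw=(w,w')$, we consider
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
w''+cw'+dw_{xxxx}+kw^+=p+u(t)\delta_\xi+f(t,\bw(t),\bw(t-r)), & t\in(0,T],\ t\ne t_j,\\[1mm]
w(t,0)=w(t,1)=w_{xx}(t,0)=w_{xx}(t,1)=0, & t\in(0,T],\\[1mm]
\bw(s)+h(\bw(\tau_1+s),\dots,\bw(\tau_q+s))=\rho(s), & s\in[-r,0],\\[1mm]
w'(t_j^+)=w'(t_j^-)+I_j(\bw(t_j^-)), & j=1,\dots,M.
\end{array}\right.
\end{equation}
Here $\delta_\xi$ is the Dirac mass at $\xi\in(0,1)$, $u\in L^2(0,T)$, $r>0$, $0<t_1<\dots<t_M<T$ and $0<\tau_1<\dots<\tau_q<T$. We use the real Hilbert spaces
\[
X=L^2(0,1),\qquad V=H^2(0,1)\cap H^1_0(0,1),\qquad Z=V\times X .
\]
Throughout, $p\in L^1(0,T;X)$, the map $f:[0,T]\times Z\times Z\to X$ is bounded and Lipschitz, and the history $\rho:[-r,0]\to Z$ is piecewise continuous. The maps $h:Z^q\to Z$ and $I_j:Z\to X$ are arbitrary. We put $t_*=\max(t_M,\tau_q)$, where $t_M=0$ if there are no impulses and $\tau_q=0$ if $h=0$.

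Our main result, Theorem \ref{main}, gives an absolute constant $C_0$ with the following property. If
\[
c<2\pi^2\sqrt d,\qquad \xi\neq\tfrac12,\qquad T\ge t_*+\frac{C_0}{\sqrt{d\pi^4-c^2/4}},
\]
then the states of \eqref{sys} at time $T$ are dense in $Z$, for every history for which the uncontrolled problem is solvable. There is no arithmetic condition on $\xi$, and no smallness condition on $k$, $p$ or the data. For example, a force at $\xi=1/3$ has no direct action on every third mode, yet it controls the bridge for every $k>0$ in a time independent of $k$. We know of no earlier global controllability result for \eqref{LM} with a point force, even at an irrational point.

Theorems \ref{neg} and \ref{noexact} show the limits of this result. For the unperturbed model, the midpoint must be excluded, some bound on the damping is necessary, and ``approximate'' cannot be replaced by ``exact''. Moreover, for every $k>0$ and every $\xi$, approximate controllability fails in small time. Thus the cables create controllability at rational points, and they destroy small-time controllability at irrational ones.

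The proof of Theorem \ref{main} has three steps. First, the actuator emits a short high-frequency wave packet and then absorbs it again. The cables rectify the packet, which leaves an upward push on the deck. Second, we use the dispersion of the packets to give this push any shape close to the uniform one. This is the only place where $\xi\ne1/2$ is needed. Third, we find a motion from rest to rest which uses only such pushes and keeps all the cables slack. Near a large multiple of this motion, the bridge behaves like a linear beam with a distributed control.

Several known ideas enter. The third step is a form of Coron's return method \cite{Co}; see \cite{CL} for another problem where it recovers infinitely many directions missed by the linearization. Generating new forces through a nonlinearity by fast oscillations is the idea of dither \cite{ZS} and of the Agrachev--Sarychev method \cite{AgS}. That method was recently applied to Klein--Gordon equations in \cite{BDP}, with polynomial nonlinearities and several smooth control profiles. Here the nonlinearity is homogeneous of degree one and there is a single singular profile, so we obtain the new forces from wave propagation instead of algebraic saturation.

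\section{Preliminaries and abstract formulation of the problem}\label{prelim}

Taking $\sqrt d\,t$ as the new time replaces $(c,d,k)$ by $(c/\sqrt d,1,k/d)$. Hence we assume $d=1$ in all proofs. Since $w\mapsto w^+$ is positively homogeneous, the substitution
\[
v=e^{ct/2}w,\qquad z=(v,v')
\]
removes the damping. Keeping the letters $p,u$ for $e^{ct/2}p$, $e^{ct/2}u$, we get
\begin{equation}\label{eqv}
v''+Lv+kv^+=p+u\delta_\xi+g(t,z(t),z(t-r)),\qquad L=\partial_x^4-\gamma,\quad \gamma=c^2/4 .
\end{equation}
The operator $L$ has domain $D(L)=\{v\in H^4: v=v_{xx}=0 \text{ at } 0,1\}$ and extends to a map $V\to V'$. At each time, $z(t)$ and $\bw(t)$ are related by an isomorphism of $Z$. By the hypothesis on $f$, there is $C_g$ such that $\|g\|_X\le C_g$ and
\begin{equation}\label{glip}
\|g(t,z_1,z_2)-g(s,\tilde z_1,\tilde z_2)\|_X\le C_g\big(\|z_1-\tilde z_1\|+\|z_2-\tilde z_2\|+(1+\|z_1\|+\|z_2\|)|t-s|\big).
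\end{equation}

Except in Section \ref{lack}, we assume $\gamma<\pi^4$. Then $\phi_n=\sqrt2\sin n\pi x$ satisfies $L\phi_n=\omega_n^2\phi_n$, where
\begin{equation}\label{freq}
\omega_n=\sqrt{n^4\pi^4-\gamma}\ \ge\ n^2\omega_1>0 .
\end{equation}
We describe $z=(v,v')\in Z$ by the complex coordinates $z_n=\langle v',\phi_n\rangle+i\omega_n\langle v,\phi_n\rangle$, and we use the equivalent norm $\|z\|^2=\sum|z_n|^2$. The group $S(t)$ of the equation $v''+Lv=0$ multiplies $z_n$ by $e^{i\omega_nt}$, so it is isometric. Let $BF=(0,F)$ and
\[
\Du F(t)=\int_0^tS(t-s)BF(s)\,ds,\qquad\text{that is,}\qquad (\Du F(t))_n=\int_0^te^{i\omega_n(t-s)}\langle F(s),\phi_n\rangle\,ds .
\]
We measure a force by its effect:
\[
\dn{F}:=\sup_{0\le t\le T}\|\Du F(t)\|=\sup_{0\le t\le T}\Big\|\int_0^tS(-s)BF(s)\,ds\Big\|\le\|F\|_{L^1(0,T;X)} .
\]

Since $\inf_n(\omega_{n+1}-\omega_n)>0$, Ingham's direct inequality \cite{In,KL} gives
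\begin{equation}\label{ingham}
\sum_n\Big|\int_0^Te^{-i\omega_ns}u(s)\,ds\Big|^2\le C_T\|u\|^2_{L^2(0,T)} .
\end{equation}
Applying it to restrictions of $u$ to subintervals, we see that $\Du(u\delta_\xi)\in C([0,T];Z)$. By the Banach fixed point theorem, for each piecewise continuous history on $[-r,0]$, equation \eqref{eqv} has a unique mild solution
\begin{equation}\label{mild}
z(t)=S(t)z(0)+\Du\big(p+u\delta_\xi+\mathcal N[z]\big)(t),\qquad \mathcal N[z](t)=-kv^+(t)+g(t,z(t),z(t-r)).
\end{equation}
Existence and uniqueness also hold for $\gamma\ge\pi^4$, since $\gamma v$ can be moved into the Lipschitz term.

A mild solution of \eqref{sys} is a piecewise continuous, right-continuous function $\bw:[-r,T]\to Z$ which solves the equation in this sense between the impulses and satisfies the last two lines of \eqref{sys}. The displacement $w$ does not jump at $t_j$. The last two lines involve only times $t\le t_*$. We call $\rho$ \emph{admissible} if the problem with $u=0$ has a mild solution on $[-r,t_*]$. Such a solution has a unique continuation to $[-r,T]$ for each choice of $u$ on $(t_*,T)$. If $h=0$, every history is admissible. For existence results with $h\ne0$, see \cite{L18}.

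\begin{defi}
System \eqref{sys} is \emph{approximately controllable} on $[0,T]$ if, for every admissible $\rho$, the final states $\bw(T)$ of its mild solutions with $u\in L^2(0,T)$ form a dense subset of $Z$. It is \emph{exactly controllable} if they always fill $Z$.
\end{defi}

We need only the following elementary fact about distributed controls.

\begin{lem}\label{lin}
The set $\{\Du F(T):F\in C_c^\infty((0,T);H^1(0,1))\}$ is dense in $Z$.
\end{lem}

\begin{proof}
The functions $\cos\omega_ns$ and $\sin\omega_ns$ are linearly independent on $(0,T)$. Hence $\chi\mapsto\int_0^Te^{i\omega_n(T-s)}\chi(s)\,ds$ maps the real functions in $C_c^\infty(0,T)$ onto $\mathbb C$. Finite sums $F=\sum\chi_n(t)\phi_n$ therefore reach every state with finitely many nonzero coordinates.
\end{proof}

\section{Forces generated by the cables}\label{forces}

A short and intense motion $\zeta$ of the deck makes the cables deliver the momentum $-k\int\zeta^+dt$. In this section we find a large family of such momenta that the actuator can produce.

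\begin{defi}\label{prof}
A function $m\in X$ is a \emph{profile} if there are a constant $C$ and, for all large integers $N$, functions $\zeta_N\in C_c^\infty(\Ra;V)$ and $u_N\in C_c^\infty(\Ra)$, supported in $[0,CN^{-15/16}]$, such that
\begin{itemize}
\item[(P1)] $\zeta_N''+L\zeta_N-u_N\delta_\xi$ belongs to $L^1(\Ra;X)$ and tends to $0$ in that space;
\item[(P2)] $\|\zeta_N\|_{L^1(\Ra;X)}\le CN^{9/32}$;
\item[(P3)] $\int_\Ra\zeta_N^+(t,\cdot)\,dt\to m$ in $L^1(0,1)$.
\end{itemize}
We denote by $\Pc$ the closure in $X$ of the set of profiles.
\end{defi}

A nonnegative multiple of a profile is a profile. So is the sum of two profiles, as one sees by starting the second pulse after the first has ended. Hence $\Pc$ is a closed convex cone.

Put $a=\xi$ and $b=1-\xi$. For $\mu\ge1$ define
\[
G_\mu(x)=\begin{cases}\sin\mu b\,\sin\mu x,&x\le\xi,\\ \sin\mu a\,\sin\mu(1-x),&x\ge\xi,\end{cases}
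\qquad
H_\mu(x)=\frac{\sin\mu}{\sinh\mu}\begin{cases}\sinh\mu b\,\sinh\mu x,&x\le\xi,\\ \sinh\mu a\,\sinh\mu(1-x),&x\ge\xi.\end{cases}
\]
Both functions are continuous and vanish at $0$ and $1$. The derivative of each jumps by $-\mu\sin\mu$ at $\xi$. Therefore $E_\mu=G_\mu-H_\mu$ belongs to $V$, we have $\partial_x^2E_\mu=-\mu^2(G_\mu+H_\mu)$, and
\begin{equation}\label{Emu}
LE_\mu=(\mu^4-\gamma)E_\mu+2\mu^3\sin\mu\;\delta_\xi\quad\text{in }V'.
\end{equation}
Writing the hyperbolic sines as exponentials shows that $|H_\mu(x)|\le Ce^{-\mu|x-\xi|}$. It also shows that each derivative $\partial_\mu^jE_\mu(x)$ is bounded uniformly in $\mu\ge1$ and $x\in[0,1]$.

For a complex function $\alpha\in C_c^\infty(\Ra)$, set
\[
U_\alpha(s,\tau)=\int_\Ra\alpha(\eta)\,e^{i\eta\tau+is\eta^2/8}\,d\eta,\qquad \Gamma_\alpha(s)=\int_\Ra|U_\alpha(s,\tau)|\,d\tau .
\]
The function $U_\alpha(s,\cdot)$ will be the envelope of a packet that has travelled the distance $s$.

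\begin{lem}\label{rays}
Let $P(\mu)$ be a finite linear combination of exponentials $e^{i\mu s}$, $s\in\Ra$. For each $x$ write
\[
P(\mu)G_\mu(x)=\sum_j\kappa_j(x)\,e^{-i\mu s_j(x)}
\]
with distinct real numbers $s_j(x)$. For $\Gamma\in C(\Ra)$ put
\[
m_{P,\Gamma}(x)=\sum_j|\kappa_j(x)|\,\Gamma(s_j(x)).
\]
Then $m_{P,\Gamma_\alpha}$ is a profile for every $\alpha\in C_c^\infty(\Ra)$.
\end{lem}

\begin{proof}
The number of terms, the $\kappa_j$ and the $s_j$ are bounded uniformly in $x$. For $\eta$ in a bounded interval containing the support of $\alpha$, let $\omega=N^2+N^{3/2}\eta$ and $\mu=(\omega^2+\gamma)^{1/4}$. By Taylor's formula,
\begin{equation}\label{taylor}
\mu=N+\tfrac12N^{1/2}\eta-\tfrac18\eta^2+\vartheta_N(\eta),
\end{equation}
where $\vartheta_N$ and each of its derivatives are $O(N^{-1/2})$. Define
\[
Y_N(t,x)=N^{3/2}\int\alpha(\eta)e^{i\omega t}P(\mu)E_\mu(x)\,d\eta,\qquad
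y_N(t)=N^{3/2}\int\alpha(\eta)e^{i\omega t}P(\mu)\,2\mu^3\sin\mu\,d\eta .
\]
By \eqref{Emu}, $Y_N''+LY_N=y_N\delta_\xi$. Fix $\chi\in C_c^\infty(-2,2)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. Set
\[
\zeta_N=\pi\chi(N^{15/16}t)\operatorname{Re}Y_N,\qquad u_N=\pi\chi(N^{15/16}t)\operatorname{Re}y_N .
\]
After a translation in time, these functions have the required support.

\emph{Proof of (P1).} The $j$th derivative in $\eta$ of $\alpha(\eta)P(\mu)E_\mu(x)$ is $O(N^{j/2})$, uniformly in $x$. Integrating by parts $j$ times gives
\[
|Y_N|+N^{-2}|Y_N'|\le C_jN^{3/2}(N|t|)^{-j}.
\]
The error in (P1) consists of the terms in which a derivative falls on the cutoff. On their support $N|t|\ge N^{1/16}$, so they are smaller than any power of $1/N$.

\emph{Proof of (P2).} Plancherel's theorem gives $\int|Y_N(t,x)|^2dt\le CN^{3/2}$ for all $x$. By the Cauchy--Schwarz inequality, $\|\zeta_N\|_{L^1(\Ra;X)}\le CN^{-15/32}N^{3/4}=CN^{9/32}$.

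\emph{Proof of (P3).} The contribution of $H_\mu$ to $Y_N$ is at most $CN^{3/2}e^{-N|x-\xi|/2}$. Its integral in $(t,x)$ over the support of the cutoff is $O(N^{3/2-1-15/16})=o(1)$. So we may replace $E_\mu$ by $G_\mu$. In the variable $\tau=N^{3/2}t$, formula \eqref{taylor} turns the integral in (P3) into
\begin{equation}\label{packets}
\pi\int_\Ra\chi(N^{-9/16}\tau)\Big(\operatorname{Re}\sum_j\kappa_j\,e^{i(N^{1/2}\tau-Ns_j)}\,U^N\big(s_j,\tau-\tfrac12N^{1/2}s_j\big)\Big)^+d\tau .
\end{equation}
Here $U^N(s,\cdot)$ is defined like $U_\alpha(s,\cdot)$, with $\alpha e^{-is\vartheta_N}$ in place of $\alpha$. It converges to $U_\alpha(s,\cdot)$ in the Schwartz class, uniformly for bounded $s$. In particular, \eqref{packets} is bounded uniformly in $x$ and $N$.

Fix $x$. Up to an arbitrarily small error for large $N$, we may replace each $U^N(s_j,\cdot)$ by a fixed step function that is close to $U_\alpha(s_j,\cdot)$ in $L^1(\Ra)$. Since the $s_j$ are distinct, the translated step functions have disjoint supports for large $N$. The cutoff equals $1$ on these supports, because $9/16>1/2$. On each step we integrate the positive part of a rapidly oscillating cosine, whose mean is $1/\pi$ times its amplitude. Hence \eqref{packets} tends to $\sum_j|\kappa_j|\Gamma_\alpha(s_j)$. Dominated convergence in $x$ gives (P3).
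\end{proof}

Let $\mathcal G$ be the smallest convex cone in $C(\Ra)$ that contains all the $\Gamma_\alpha$ and is closed under locally uniform convergence. The map $\Gamma\mapsto m_{P,\Gamma}\in X$ is linear and continuous, so
\begin{equation}\label{GinP}
m_{P,\Gamma}\in\Pc\qquad\text{for all }\Gamma\in\mathcal G .
\end{equation}
The next lemma rests on the Talbot effect: dispersion converts amplitude modulation into phase modulation and back again.

\begin{lem}\label{talbot}
There is an absolute constant $\eps_0>0$ such that $s\mapsto1+\eps\cos\nu s$ belongs to $\mathcal G$ for all $\nu\ge0$ and $|\eps|\le\eps_0$.
\end{lem}

\begin{proof}
Fix $\alpha$ with $\Gamma_\alpha(0)=1$, and let $\eta_0>0$ and $\theta\in\Ra$. Put $A_0=1$, $A_{\pm1}=e^{i\theta}/2$ and $\alpha_n(\eta)=\sum_{|j|\le1}A_j\,\alpha(n(\eta-j\eta_0))$. A change of variables gives
\[
n\,U_{\alpha_n}(s,n\tau)=\sum_{|j|\le1}A_j\,e^{ijn\eta_0\tau+isj^2\eta_0^2/8}\;U_\alpha\Big(\frac s{n^2},\tau+\frac{sj\eta_0}{4n}\Big).
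\]
As $n\to\infty$, the last factor tends to $U_\alpha(0,\tau)$ in $L^1(d\tau)$, locally uniformly in $s$. Consequently
\[
\Gamma_{\alpha_n}(s)=\int\big|1+e^{i(\theta+s\eta_0^2/8)}\cos n\eta_0\tau\big|\,|U_\alpha(0,\tau)|\,d\tau+o(1)\longrightarrow\Phi(\theta+s\eta_0^2/8)
\]
locally uniformly, where
\[
\Phi(\theta)=\frac1{2\pi}\int_0^{2\pi}|1+e^{i\theta}\cos\tau|\,d\tau .
\]
Thus $s\mapsto\Phi(\theta+s\eta_0^2/8)$ belongs to $\mathcal G$.

The function $\Phi$ is continuous, even and $2\pi$-periodic. It is not constant, since $\Phi(0)=1<\Phi(\pi/2)$. Let $\Phi_j=\frac1{2\pi}\int_0^{2\pi}\Phi(\theta)\cos j\theta\,d\theta$, and fix $j\ge1$ with $\Phi_j\ne0$. Average over $\theta$ with the nonnegative weight $1+\lambda\cos j\theta$, where $|\lambda|\le1$. This shows that $\Phi_0+\lambda\Phi_j\cos(js\eta_0^2/8)$ belongs to $\mathcal G$. Since $\eta_0$ is arbitrary, the lemma holds for $\nu>0$ with $\eps_0=|\Phi_j|/\Phi_0$. The case $\nu=0$ follows by letting $\nu\to0$.
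\end{proof}

\begin{prop}\label{ball}
There is an absolute constant $\eps_1>0$ such that, for every $\xi\ne1/2$,
\[
1+\varphi\in\Pc\qquad\text{whenever }\ \|\varphi\|_{H^1(0,1)}\le\eps_1 .
\]
\end{prop}

\begin{proof}
We compare $P_1(\mu)=\sin\mu a$ with $P_2(\mu)=\cos\mu a$. Since $a\ne b$, the four numbers $\pm a\pm b$ are distinct. Hence, for all but finitely many $x<\xi$,
\[
m_{P_1,\Gamma}(x)=m_{P_2,\Gamma}(x)=\tfrac18\sum\Gamma(\pm a\pm b\pm x),
\]
where the sum runs over all choices of signs. For $x>\xi$ and $y=1-x$ we have
\[
P_1G_\mu=\tfrac12(1-\cos2\mu a)\sin\mu y,\qquad P_2G_\mu=\tfrac12\sin2\mu a\,\sin\mu y .
\]
So, for all but finitely many $x>\xi$,
\[
m_{P_2,\Gamma}(x)=\tfrac18\sum\Gamma(\pm2a\pm y),\qquad m_{P_1,\Gamma}(x)=m_{P_2,\Gamma}(x)+\tfrac14\big(\Gamma(y)+\Gamma(-y)\big).
\]
Take $\Gamma^\pm(s)=1\pm\eps\cos\nu s$ with $|\eps|\le\eps_0$. By \eqref{GinP} and Lemma \ref{talbot}, $\Pc$ contains
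\[
m_{P_1,\Gamma^+}+m_{P_2,\Gamma^-}=\begin{cases}2,&x<\xi,\\ \frac32+\frac\eps2\cos\nu(1-x),&x>\xi.\end{cases}
\]
In the same way, using $\sin\mu b$ and $\cos\mu b$, we find that $\Pc$ contains the function equal to $\frac32+\frac{\tilde\eps}2\cos\tilde\nu x$ for $x<\xi$ and to $2$ for $x>\xi$. Adding the two functions and dividing by $7/2$, we obtain
\begin{equation}\label{atoms}
1+\tfrac{\tilde\eps}7\,\mathbf 1_{(0,\xi)}\cos\tilde\nu x+\tfrac\eps7\,\mathbf 1_{(\xi,1)}\cos\nu(1-x)\in\Pc,\qquad |\eps|,|\tilde\eps|\le\eps_0,\quad \nu,\tilde\nu\ge0 .
\end{equation}

Now expand $\varphi\in H^1(0,1)$ on $(0,\xi)$ as $\sum_{j\ge0}\varphi_j\cos(j\pi x/a)$. By Parseval's identity and the Cauchy--Schwarz inequality,
\[
\sum_{j\ge0}|\varphi_j|\le\|\varphi\|_{L^\infty}+\sqrt{a/3}\,\|\varphi_x\|_{L^2}\le3\|\varphi\|_{H^1(0,1)} .
\]
The same bound holds for the expansion on $(\xi,1)$ in the functions $\cos(j\pi(1-x)/b)$. Thus, if $\|\varphi\|_{H^1}\le\eps_1:=\eps_0/42$, then $1+\varphi$ lies in the closed convex hull of the functions \eqref{atoms}.
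\end{proof}

Next we replace a force that varies in time by a train of pulses. A single pulse may leave a large high-frequency remainder. We make these remainders cancel by choosing the times of the pulses at random, as in Maurey's empirical method \cite{Pi}.

\begin{lem}\label{train}
Let $m\in L^1(0,T;X)$ with $m(t)\in\Pc$ for almost every $t$, and let $\eps>0$. There are $\zeta\in C_c^\infty((0,T);V)$ and $u\in C_c^\infty(0,T)$ such that
\[
\|\zeta''+L\zeta-u\delta_\xi\|_{L^1(0,T;X)}+|\operatorname{supp}\zeta|+\dn{\zeta^+-m}<\eps ,
\]
where $|\operatorname{supp}\zeta|$ is the measure of the support in time.
\end{lem}

\begin{proof}
The averages of $m$ over the intervals of a uniform partition belong to $\Pc$. They converge to $m$ in $L^1(0,T;X)$ as the mesh tends to zero. So we may assume that $m$ is a step function whose values are profiles. By the triangle inequality, it suffices to treat $m(t)=\mathbf 1_J(t)m_0$, where $J$ is an open interval and $m_0$ is a profile, with $\zeta$ and $u$ supported in $J$.

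Let $\zeta_N,u_N$ be the pulses of $m_0$, supported in $[0,\delta]$ with $\delta=CN^{-15/16}$. Put
\[
\Theta_N=\int_0^\delta S(-s)B\zeta_N^+(s)\,ds\in Z .
\]
By (P2), $\|\Theta_N\|\le CN^{9/32}$. By (P3), the coordinates $(\Theta_N)_n$ are bounded uniformly in $n$ and $N$, and $(\Theta_N)_n\to\langle m_0,\phi_n\rangle$ for each $n$. Therefore, uniformly over all intervals $J'$,
\begin{equation}\label{smooth}
\Big\|\int_{J'}S(-s)(\Theta_N-Bm_0)\,ds\Big\|^2\le\sum_n\frac4{\omega_n^2}\,\big|(\Theta_N)_n-\langle m_0,\phi_n\rangle\big|^2\longrightarrow0 .
\end{equation}

Divide $J$ into $K=\lceil N^{5/8}\rceil$ consecutive open cells $J_1,\dots,J_K$ of length $\ell=|J|/K$. For large $N$ we have $\delta<\ell$. Let $J_j^\circ$ be the open interval obtained by removing from $J_j$ its final piece of length $\delta$. For $\theta_j\in J_j^\circ$ set
\[
\zeta(t)=(\ell-\delta)\sum_{j=1}^K\zeta_N(t-\theta_j),\qquad u(t)=(\ell-\delta)\sum_{j=1}^Ku_N(t-\theta_j).
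\]
The pulses have disjoint supports, of total measure at most $K\delta\to0$. By (P1), the first term in the statement also tends to zero.

The $j$th pulse contributes $\Xi_j=(\ell-\delta)S(-\theta_j)\Theta_N$ to $\int S(-s)B\zeta^+(s)\,ds$. Choose the $\theta_j$ independently and uniformly in $J_j^\circ$. Then $\mathbb E\,\Xi_j=\int_{J_j^\circ}S(-s)\Theta_N\,ds$. Doob's inequality and independence give
\[
\mathbb E\max_{i\le K}\Big\|\sum_{j\le i}(\Xi_j-\mathbb E\,\Xi_j)\Big\|^2\le4K\ell^2\|\Theta_N\|^2\le CN^{-1/16}.
\]
Fix $\theta_1,\dots,\theta_K$ for which the maximum obeys this bound.

Replacing each $J_j^\circ$ by $J_j$ in $\mathbb E\,\Xi_j$ costs at most $K\delta\|\Theta_N\|\le CN^{-1/32}$ in total. If $t$ lies inside a cell, that cell contributes at most $C\ell N^{9/32}=o(1)$ to each integral below. Hence
\[
\sup_{0\le t\le T}\Big\|\int_0^tS(-s)B\zeta^+(s)\,ds-\int_{J\cap(0,t)}S(-s)\Theta_N\,ds\Big\|\longrightarrow0 .
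\]
Together with \eqref{smooth}, this gives $\dn{\zeta^+-m}\to0$.
\end{proof}

\section{Approximate controllability}\label{approx}

\begin{teo}\label{main}
There is an absolute constant $C_0$ with the following property. Let $d,k>0$, $0\le c<2\pi^2\sqrt d$ and $\xi\in(0,1)\setminus\{1/2\}$, and let $f$ be bounded and Lipschitz. Suppose that
\[
T\ge t_*+T_0,\qquad T_0=\frac{C_0}{\sqrt{d\pi^4-c^2/4}} .
\]
Then \eqref{sys} is approximately controllable on $[0,T]$. More precisely, given a mild solution on $[-r,t_*]$ with $u=0$, a state $\bw^*\in Z$ and $\eps>0$, there is $u\in C_c^\infty(T-T_0,T)$ for which the continuation of this solution satisfies $\|\bw(T)-\bw^*\|_Z<\eps$.
\end{teo}

We prepare the proof with two lemmas. The first says that any force $-km(t)$ with $m(t)\in\Pc$ may be used as a control.

\begin{lem}\label{relax}
Fix a piecewise continuous history on $[-r,0]$. Let $m,e\in L^1(0,T;X)$, with $m(t)\in\Pc$ almost everywhere. Let $\by=(y,y')$ be the mild solution, with this history, of
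\begin{equation}\label{relaxed}
y''+Ly=p+\mathcal N[\by]-km+e .
\end{equation}
For every $\eps>0$ there is $u\in C_c^\infty(0,T)$ such that the solution $z$ of \eqref{eqv} with the same history satisfies
\[
\|z(T)-\by(T)\|\le C_1\dn{e}+\eps .
\]
The constant $C_1$ depends only on $k$, $C_g$, $\omega_1$ and $T$.
\end{lem}

\begin{proof}
Take $\zeta,u$ from Lemma \ref{train} with a tolerance $\eps'$. Put $e_1=\zeta''+L\zeta-u\delta_\xi$ and $\bz=(\zeta,\zeta')=\Du(u\delta_\xi+e_1)$, with $\bz=0$ for $t\le0$. The function $\Delta=z-\by-\bz$ vanishes on $[-r,0]$. By \eqref{mild},
\[
\Delta=\Du\big(\mathcal N[z]-\mathcal N[\by+\bz]\big)+\Du\big(\mathcal N[\by+\bz]-\mathcal N[\by]+k\zeta^+\big)-k\Du(\zeta^+-m)-\Du(e+e_1).
\]
At time $t$, the first integrand has norm at most $(k/\omega_1+2C_g)\sup_{s\le t}\|\Delta(s)\|$. The second vanishes unless $t$ or $t-r$ lies in $\operatorname{supp}\zeta$. Since $|(y+\zeta)^+-\zeta^+|\le|y|$, its norm is at most $2k\|y(t)\|_X+2C_g$, however large $\zeta$ is. Gronwall's inequality gives
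\[
\|\Delta(T)\|\le e^{(k/\omega_1+2C_g)T}\big(\dn e+C\eps'\big),
\]
where $C$ depends on $\by$ but not on $\eps'$. Since $\bz(T)=0$, it remains to take $\eps'$ small.
\end{proof}

The second lemma provides the motion from rest to rest with slack cables.

\begin{lem}\label{loop}
There is an absolute constant $C_0$ such that, for $T=C_0/\omega_1$, there exists $\bar v\in C^2([0,T];D(L))$ with the following properties:
\begin{itemize}
\item[(i)] $\bar v=\bar v'=0$ at $t=0$ and at $t=T$;
\item[(ii)] $\bar v<0$ on $(0,T)\times(0,1)$;
\item[(iii)] $\bar v''+L\bar v=-\sigma(t)(1+\varphi(t))$, where $\sigma\in C([0,T])$ is positive on $(0,T)$, $\varphi\in C((0,T);H^1)$ and $\|\varphi(t)\|_{H^1}\le\eps_1/2$.
\end{itemize}
\end{lem}

\begin{proof}
For $\beta\in\Ra$ let
\[
W(\beta)=(L+\omega_1^2\beta^2)^{-1}1=\sum_n\frac{\langle1,\phi_n\rangle}{\omega_n^2+\omega_1^2\beta^2}\,\phi_n .
\]
This is the hinged solution of $W_{xxxx}+\kappa W=1$, with $\kappa=\omega_1^2\beta^2-\gamma>-\pi^4$. It is positive on $(0,1)$. This fact goes back to \cite{MW}, and we include a proof. If $\kappa\le0$, then
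\[
\partial_x^4+\kappa=(-\partial_x^2-\sqrt{-\kappa})(-\partial_x^2+\sqrt{-\kappa}).
\]
Both factors have positive Dirichlet Green functions, because $\sqrt{-\kappa}<\pi^2$. If $\kappa=4\nu^4$ with $\nu>0$, then
\[
\kappa W=1-\operatorname{Re}\frac{\cosh\big((1+i)\nu(x-\frac12)\big)}{\cosh\big((1+i)\nu/2\big)} .
\]
The quotient has modulus less than $1$ for $0<x<1$, because $|\cosh((1+i)\theta)|^2=\frac12(\cosh2\theta+\cos2\theta)$ is strictly increasing in $|\theta|$.

Write $\jb=(1+\beta^2)^{1/2}$. From $|\langle1,\phi_n\rangle|\le1/n$ and \eqref{freq} we obtain, with absolute constants,
\begin{equation}\label{West}
\omega_1^2\|\partial_\beta^jW\|_{H^1}\le C\Big(\sum_n(n^4+\beta^2)^{-2-j}\Big)^{1/2}\le C\jb^{-7/4-j},\qquad j=0,1,2 .
\end{equation}
The series also shows that $W$ is smooth in $\beta$ with values in $D(L)$, and that $W$, $W_\beta$, $W_{\beta\beta}$ are bounded there.

Let $0<\lambda\le1$. The equation $\beta'=-\lambda\omega_1\jb^{7/4}$ has a solution that decreases from $+\infty$ to $-\infty$ on $(0,T)$, where
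\[
T=C_0/\omega_1,\qquad C_0=\lambda^{-1}\int_\Ra\jb^{-7/4}d\beta<\infty .
\]
It satisfies $|\beta''|\le2\lambda^2\omega_1^2\jb^{5/2}$. Define
\[
\sigma=\exp\big(-4\lambda^{-1}\jb^{1/4}\big),\qquad\bar v=-\sigma W(\beta).
\]
Then $\sigma'=\omega_1\beta\sigma$, and (ii) holds. At both ends of the interval, $\sigma$ decays faster than any power of $\jb$. Hence $\bar v$, $\bar v'$ and $\bar v''$ tend to zero there, which gives the regularity and (i). Differentiating twice, we find $\bar v''+L\bar v=-\sigma(1+\varphi)$ with
\[
\varphi=\omega_1\beta'W+(2\omega_1\beta\beta'+\beta'')W_\beta+(\beta')^2W_{\beta\beta} .
\]
By \eqref{West}, $\|\varphi\|_{H^1}\le C(\lambda+\lambda^2\jb^{-1/4})\le2C\lambda$ with $C$ absolute. A small absolute value of $\lambda$ gives (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Continue the given solution with $u=0$ up to time $T-T_0\ge t_*$. No impulse occurs later, and later values of the control do not affect the non-local condition. After a translation in time, it is therefore enough to treat \eqref{eqv} on $[0,T]$ with $T=C_0/\omega_1$, a given piecewise continuous history, and a target $z^*\in Z$.

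\emph{Step 1: the reference trajectory.} By Lemma \ref{lin} there is $F\in C_c^\infty((0,T);H^1)$ such that
\[
\by_0(t)=S(t)z(0)+\Du(p+F)(t)
\]
satisfies $\|\by_0(T)-z^*\|<\eps$. Extend $\by_0$ to $[-r,0]$ by the history, and extend $\bar v$ by zero. For $R\ge1$ put
\[
\by_R=(y_R,y_R')=\by_0+R(\bar v,\bar v'),\qquad g_R(t)=g(t,\by_R(t),\by_R(t-r)).
\]
Then $\by_R$ has the given history, and $\by_R(T)=\by_0(T)$.

Fix $0<\varsigma<T/2$. Let $\hat g_R=g_R$ on $[\varsigma,T-\varsigma]$ and $\hat g_R=0$ elsewhere on $\Ra$. (A bounded perturbation is neglected on a short interval in the same way in \cite{BG,ZL}.) Let $n=\lceil R^{3/4}\rceil$, and let $\Pi_n$ be the orthogonal projection onto the span of $\phi_1,\dots,\phi_n$. Define $m_R$ by
\[
km_R=R\sigma(1+\varphi)-F+\Pi_n\hat g_R .
\]
The last two terms are $O(R^{3/4})$ in $H^1$, uniformly in $t$. They vanish outside a compact subset of $(0,T)$ that does not depend on $R$, and $\sigma$ has a positive minimum on that set. By Lemma \ref{loop}(iii) and Proposition \ref{ball}, $m_R(t)\in\Pc$ for all $t\in(0,T)$ once $R$ is large. Moreover, $\by_R$ solves \eqref{relaxed} with $m=m_R$ and
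\[
e=e_R:=ky_R^+-(g_R-\hat g_R)-(I-\Pi_n)\hat g_R .
\]

\emph{Step 2: the error $e_R$.} By Lemma \ref{loop}(ii), $0\le y_R^+\le y_0^+$, and $y_R^+\to0$ pointwise on $(0,T)\times(0,1)$ as $R\to\infty$. Hence $y_R^+\to0$ in $L^1(0,T;X)$. The second term of $e_R$ has norm at most $2\varsigma C_g$ in that space.

For the third term, note that $(\bar v,\bar v')$ is Lipschitz with values in $Z$ and that $\by_0$ is piecewise continuous. By \eqref{glip},
\[
\|\hat g_R(\cdot+s)-\hat g_R\|_{L^1(\Ra;X)}\le CR|s|+\varpi(s),
\]
where $C$ and $\varpi$ do not depend on $R$, and $\varpi(s)\to0$ as $s\to0$. Let $\theta=R^{-5/4}$ and $\tilde g_R(t)=\theta^{-1}\int_0^\theta\hat g_R(t+s)\,ds$. Then
\[
\|\tilde g_R-\hat g_R\|_{L^1(\Ra;X)}\to0,\qquad\|\tilde g_R\|_X\le C_g,\qquad\|\tilde g_R'\|_X\le2C_g/\theta .
\]
One integration by parts in time gives
\[
\dn{(I-\Pi_n)\tilde g_R}\le\frac{2C_g(1+T/\theta)}{\omega_{n+1}}=O(R^{-1/4}).
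\]
Altogether, $\limsup_{R\to\infty}\dn{e_R}\le2\varsigma C_g$.

\emph{Step 3: conclusion.} The constant $C_1$ of Lemma \ref{relax} does not depend on $\varsigma$ or $R$. Choose $\varsigma$ small and then $R$ large, so that $m_R$ takes values in $\Pc$ and $C_1\dn{e_R}<\eps$. The lemma provides $u\in C_c^\infty(0,T)$ with $\|z(T)-\by_R(T)\|<2\eps$. Hence $\|z(T)-z^*\|<3\eps$. Since $\eps$ is arbitrary, the theorem follows.
\end{proof}

\begin{obs}
The corner of $w^+$ at the origin is not essential. Through $f$, Theorem \ref{main} covers every restoring force that differs from $kw^+$ by a bounded Lipschitz function of $w$. An example is the analytic force $k\log(1+e^w)$.
\end{obs}

\section{Lack of approximate controllability}\label{lack}

We now show that the restrictions on $\xi$, on $T$ and on $c$ in Theorem \ref{main} cannot be dropped. In this section $c\ge0$ is arbitrary.

\begin{teo}\label{neg}
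Let $d,k>0$, $c\ge0$ and $h=0$, and let $f$ be bounded and Lipschitz. There are $T_1=T_1(c,d,k,\xi)>0$ and $\Lambda=\Lambda(\xi)>0$ such that, for every history, the reachable states of \eqref{sys} at time $T$ fail to be dense in $Z$ in each of the following cases:
\begin{itemize}
\item[(a)] $\xi=1/2$, the maps $I_j$ are bounded or absent, and $T$ is arbitrary;
\item[(b)] there are no impulses and $T\le T_1$;
\item[(c)] the last impulse is $I_M(w,w')=-w'-\frac c2w$, and $T\le t_M+T_1$;
\item[(d)] there are no impulses, $c^2\ge4d\Lambda$, $k\ge2d\Lambda$, and $T$ is arbitrary.
\end{itemize}
Assertions (b)--(d) remain true for any finite number of independent point forces, with $T_1$ and $\Lambda$ depending on their positions.
\end{teo}

\begin{proof}
(a) Let $\check v(t,x)=v(t,x)-v(t,1-x)$. The reflection $x\mapsto1-x$ commutes with $L$ and fixes $\delta_{1/2}$. So the control does not appear in the equation for $\check v$, and between the impulses
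\[
\|\check v''+L\check v\|_X\le k\|\check v\|_X+2\|p\|_X+2C_g .
\]
The jumps of $\check v'$ are bounded. By Gronwall's inequality, $(\check v,\check v')(T)$ is bounded in $Z$ independently of $u$.

For the other cases we use a nonnegative test function, in the spirit of the duality theory of convex processes \cite{AFO}. Suppose that no impulse occurs in $(t_0,T]$, and that $\psi\in C^2([t_0,T];D(L))$ satisfies
\begin{equation}\label{test}
\psi(t,\xi)=0,\qquad0\le-(\psi''+L\psi)\le k\psi,\qquad\psi(T)\ne0 .
\end{equation}
Then $-v(\psi''+L\psi)\le kv^+\psi$ pointwise. Hence $Q=\langle v',\psi\rangle-\langle v,\psi'\rangle$ obeys
\[
Q'=-\langle v,\psi''+L\psi\rangle-k\langle v^+,\psi\rangle+\langle p+g,\psi\rangle\le(\|p\|_X+C_g)\|\psi\|_X .
\]
Now $Q(T)$ is a nonzero continuous linear functional of $z(T)$. So, if $Q(t_0^+)$ does not depend on $u$, all final states lie in a fixed closed half-space of $Z$.

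Choose $\psi_0\in C^\infty([0,1])$ equal to $x$ near $0$, to $1-x$ near $1$ and to $(x-\xi)^2$ near $\xi$, and positive except at these three points. The function $\partial_x^4\psi_0$ vanishes near the zeros of $\psi_0$. Hence there is $\Lambda$ such that
\[
|\partial_x^4\psi_0|+|\partial_x^8\psi_0|\le\Lambda\psi_0 .
\]

(b) and (c). Let $L_k=L+k/2$. Then $|L_k\psi_0|+|L_k^2\psi_0|\le C\psi_0$. The function $\psi=\psi_0-\frac12(t-t_0)^2L_k\psi_0$ vanishes at $\xi$ and satisfies
\[
-(\psi''+L\psi)=\tfrac k2\psi+\tfrac12(t-t_0)^2L_k^2\psi_0 .
\]
Take $T_1>0$ with $CT_1^2\le\min(1,k/2)$. For $0\le t-t_0\le T_1$ we have $\psi\ge\psi_0/2$, and the last term has modulus at most $k\psi_0/4\le k\psi/2$. So \eqref{test} holds when $T-t_0\le T_1$. In case (b) take $t_0=0$. In case (c) take $t_0=t_M$. The impulse gives $v'(t_M^+)=0$, and $\psi'(t_M)=0$, so $Q(t_M^+)=0$.

(d) After the normalization $d=1$ we have $\gamma\ge\Lambda$ and $k\ge2\Lambda$. Take $t_0=0$ and $\psi=e^{t\sqrt{\gamma-\Lambda}}\psi_0$. Then $-(\psi''+L\psi)=\Lambda\psi-\psi_{xxxx}$ lies between $0$ and $2\Lambda\psi$. So \eqref{test} holds for every $T$.

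For several actuators, give $\psi_0$ a double zero of the same form at each of them.
\end{proof}

\section{Exact controllability}

With a distributed control, \eqref{LM} is exactly controllable under the conditions of \cite{L05}. With a point force this is impossible, because the force of the cables is too regular.

\begin{teo}\label{noexact}
Let $0\le c<2\pi^2\sqrt d$, $f=0$ and $h=0$, and suppose that there are no impulses. For every $\xi\in(0,1)$, every $T>0$ and every initial state, the states reachable at time $T$ with $u\in L^2(0,T)$ form a proper subset of $Z$.
\end{teo}

\begin{proof}
For each control, $v\in C([0,T];V)$, so $v^+$ is bounded in $H_0^1(0,1)$. Together with \eqref{ingham}, this shows that the $n$th coordinate of $z(T)-S(T)z(0)-\Du p(T)$ has the form $\phi_n(\xi)a_n+b_n/n$, with $(a_n),(b_n)\in\ell^2$. Thus this vector lies in the range of the operator of multiplication by $\lambda_n=|\phi_n(\xi)|+1/n$ on $\ell^2$. The operator is injective. By Dirichlet's approximation theorem, $\liminf\lambda_n=0$, so it has no bounded inverse. Hence it is not surjective.
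\end{proof}

\section{Conclusions and remarks}

For $0\le c<2\pi^2\sqrt d$, in the absence of impulses, delays and non-local terms, the linear beam and the bridge compare as follows.
\begin{center}
\begin{tabular}{l|c|c}
Approximately controllable & linear beam, $k=0$ & bridge, $k>0$\\ \hline
in some time & iff $\xi\notin\mathbb Q$ & iff $\xi\ne1/2$\\
in every positive time & iff $\xi\notin\mathbb Q$ & for no $\xi$
\end{tabular}
\end{center}
Controllability of the bridge survives bounded Lipschitz delay terms. For admissible histories it also survives impulses and non-local conditions that end at least $T_0$ before the final time. By Theorem \ref{neg}(c), one linear impulse shortly before the final time can destroy it, however large $T$ is. So the robustness studied in \cite{ZL} for distributed controls needs a waiting time when the control is a point force.

Some questions remain open. The minimal time lies between $T_1$ and $T_0$, and we have not determined it. We do not know the exact range of damping coefficients for which Theorem \ref{main} holds. Finally, our controls are large and oscillate rapidly, and we give no estimate of their cost in terms of the accuracy.

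\end{document}
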